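# A three-point proof of the exactness criterion for the Celis-Dennis-Tapia problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual Lagrangian bound for the Celis-Dennis-Tapia (CDT) problem is inexact precisely when the optimal multiplier is positive and the Lagrangian has exactly two minimizers over the ball, one strictly inside the ellipsoid and one outside it. This criterion is due to Ai and Zhang and, in this form, to Consolini and Locatelli. We give a short, self-contained proof that needs neither semidefinite programming nor the solution of the trust region problem. A third minimizer would give three distinct real roots to a nonnegative polynomial of degree at most four. A whole circle would then consist of minimizers, and the gap would close. We also recover the strict improvement of the bound by a linear cut, and the spectral and semidefinite forms of the criterion.

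## 1. Introduction

Given symmetric matrices $Q,A\in\mathbb R^{n\times n}$ with $A\succ0$, vectors $q,a\in\mathbb R^n$, and $a_0\in\mathbb R$, the CDT problem [6] is

$$
\begin{array}{rl}
p^\star=\min & f(x)=x^\top Qx+q^\top x\\
& g(x)=x^\top x-1\le 0\\
& h(x)=x^\top Ax+a^\top x-a_0\le 0 .
\end{array}
\tag{1.1}
$$

We write $G=\{x: g(x)\le0\}$ for the unit ball and $H=\{x: h(x)\le 0\}$ for the ellipsoid. Minimizing $f+\lambda h$ over $G$ and then maximizing over $\lambda\ge0$ gives the dual Lagrangian bound, which coincides with the Shor bound. The question is when this bound equals $p^\star$.

In [1], Ai and Zhang answer it by a test on an optimal primal-dual pair of the Shor relaxation. Their proof uses semidefinite duality, rank-one matrix decompositions, and four cases. The test is extended by the same method to two possibly nonconvex constraints in [7], and to homogeneous problems with three real or four complex constraints in [2]. We do not treat these extensions. Ways to reduce a positive gap by conic constraints are studied in [4, 5, 16].

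The closest work to ours, and the simplest earlier proof known to us, is that of Consolini and Locatelli [8, Proposition 3.2]. They express the criterion through the minimizers of $f+\lambda h$ over $G$, and observe that there can be no gap when this set is connected at the optimal $\lambda$. Their argument imports two results. One is the formula for the supergradients of a pointwise minimum. The other is the description of all solutions of a trust region problem [13, 14] (see also [12]), which they arrange in five cases according to an eigendecomposition of $Q+\lambda A$. With the further help of Berge's maximum theorem, they show that one linear cut strictly improves an inexact bound [8, Proposition 4.2].

In this paper we keep their formulation and their use of connectedness, but we do not determine the set of minimizers. It is enough to join any *three* minimizers, and this can be done by counting the roots of a quartic. The count replaces the global optimality conditions of the trust region problem, the multiplier of the ball, the eigendecomposition, and the five cases. The rest of the proof uses only compactness and the intermediate value theorem.

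Section 2 contains the facts that hold for arbitrary continuous functions. Section 3 proves the criterion; the complete argument consists of Proposition 2.2, Lemma 3.1, and Proposition 3.2. Section 4 deals with the linear cut. Section 5, on which the earlier sections do not depend, translates the criterion into the eigenvalue language of [8] and the matrix language of [1].

## 2. Lagrangian bounds for continuous problems

In this section we consider $p^\star=\min_{G\cap H}f$, with $H=\{x:h(x)\le0\}$, under the following hypotheses only. They stay in force throughout the paper.

**Assumption 2.1.** The functions $f,h:\mathbb R^n\to\mathbb R$ are continuous, $G$ is compact, and $h(x_0)<0$ for some $x_0\in G$.

For a closed set $X\supseteq H$ and $\lambda\ge0$, put $L_\lambda=f+\lambda h$ and, as in [8],

$$
p_X(\lambda)=\min_{G\cap X}L_\lambda,\qquad
P_X(\lambda)=\operatorname*{arg\,min}_{G\cap X}L_\lambda,\qquad
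\bar p_X=\max_{\lambda\ge0}p_X(\lambda).
$$

The maximum exists, because $p_X$ is Lipschitz with constant $\max_G|h|$ and $p_X(\lambda)\le L_\lambda(x_0)\to-\infty$ as $\lambda\to\infty$. We omit the subscript when $X=\mathbb R^n$.

Every $x\in G\cap H$ satisfies $p_X(\lambda)\le L_\lambda(x)\le f(x)$. Hence $p_X(\lambda)\le p^\star$, and

$$
p_X(\lambda)=p^\star\iff \text{some }x\in P_X(\lambda)\text{ has } h(x)\le0\text{ and }\lambda h(x)=0. \tag{2.1}
$$

The next proposition condenses what we need from [8, Section 2]. Its proof is the usual perturbation argument behind Danskin's theorem [9].

**Proposition 2.2.** *For $\lambda\ge0$ the following are equivalent:*

*i) $p_X(\lambda)=\bar p_X<p^\star$;*

*ii) $\lambda>0$, and on $P_X(\lambda)$ the function $h$ takes both signs and has no zero.*

*When they hold, $\lambda$ is the only maximizer of $p_X$.*

*Proof.* i) ⇒ ii). For $t\ge-\lambda$ choose $x_t\in P_X(\lambda+t)$. Since $L_\lambda(x_t)+t\,h(x_t)=p_X(\lambda+t)\le p_X(\lambda)$, we have

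$$
0\le L_\lambda(x_t)-p_X(\lambda)\le -t\,h(x_t).
$$

Thus a cluster point $u$ of $x_t$ as $t\downarrow0$ lies in $P_X(\lambda)$ and has $h(u)\le0$. By (2.1), $\lambda>0$ and $h$ has no zero on $P_X(\lambda)$. We may therefore also let $t\uparrow0$, which gives $v\in P_X(\lambda)$ with $h(v)\ge0$. So $h(u)<0<h(v)$.

ii) ⇒ i). By (2.1), $p_X(\lambda)<p^\star$. For $x\in P_X(\lambda)$ and $t\ge-\lambda$,

$$
p_X(\lambda+t)\le L_{\lambda+t}(x)=p_X(\lambda)+t\,h(x). \tag{2.2}
$$

If $t\neq0$, we can choose $x$ with $t\,h(x)<0$. Hence $\lambda$ is the unique maximizer. ∎

The general improvement principle of [8, Section 2] follows at once.

**Corollary 2.3.** *Let $X,Y\supseteq H$ be closed. If $p_X(\lambda)=\bar p_X<p^\star$ and $P_Y(\lambda)\subseteq H$, then $\bar p_Y>\bar p_X$.*

*Proof.* Since $P_Y(\lambda)\subseteq G\cap X$, we have $\bar p_Y\ge p_Y(\lambda)\ge p_X(\lambda)=\bar p_X$. If equality held throughout, Proposition 2.2 would give a point of $P_Y(\lambda)$ outside $H$. ∎

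## 3. Exactness of the Lagrangian bound for the CDT problem

From now on $f$, $h$, and $G$ are those of (1.1). The quadratic structure enters through one lemma.

**Lemma 3.1 (three points).** *Let $P$ be the set of minimizers over the unit ball of a polynomial $L$ of degree at most two. Then $P$ is convex, or else $P$ lies on the unit sphere and contains the circle through any three distinct points of $P$.*

*Proof.* If some minimizer is interior to the ball, the constant Hessian of $L$ is positive semidefinite. Then $L$ is convex, and so is $P$.

Otherwise $P$ lies on the sphere. Three distinct points of $P$ are then not collinear, and their plane cuts the sphere in a circle $C$ with center $c$. Choose orthogonal radius vectors $r_1,r_2$ of $C$ such that $c-r_1$ is none of the three points. The rest of $C$ is parametrized by

$$
x(t)=c+\frac{1-t^2}{1+t^2}\,r_1+\frac{2t}{1+t^2}\,r_2,\qquad t\in\mathbb R .
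$$

Now $(1+t^2)^2\big(L(x(t))-\min_G L\big)$ is a polynomial of degree at most four with three distinct real roots. It is nonnegative, so each of these roots is at least double. Therefore it vanishes identically, and $C\subseteq P$ by continuity. ∎

We can now prove the main result.

**Proposition 3.2 (exactness criterion [1, 8]).** *Let $\lambda^\star$ be any maximizer of $p$. Then $p(\lambda^\star)\ne p^\star$ if and only if $\lambda^\star>0$ and*

$$
P(\lambda^\star)=\{u,v\}\quad\text{with}\quad h(u)<0<h(v). \tag{3.1}
$$

*Proof.* Sufficiency is contained in Proposition 2.2. Conversely, suppose that there is a gap. By the same proposition, $\lambda^\star>0$, there are $u,v\in P(\lambda^\star)$ with $h(u)<0<h(v)$, and $h$ has no zero on $P(\lambda^\star)$. If $P(\lambda^\star)$ had a third point, Lemma 3.1 would join $u$ to $v$ within $P(\lambda^\star)$ by a segment or a circular arc. Somewhere on this path $h$ would vanish, a contradiction. ∎

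**Remark 3.3.** In [8] it is also assumed that $h>0$ on $P(0)$. Then (3.1) forces $\lambda^\star>0$, so the criterion reduces to (3.1), as stated there. We have used neither this assumption nor the definiteness of $A$.

**Example 3.4.** The instance from [4] used in [8] has

$$
f(x)=-4x_1^2+2x_1x_2-2x_2^2+x_1+x_2,\qquad h(x)=3x_1^2+x_2^2-2 .
$$

Here $L_1(x)=(x_1+x_2+\tfrac12)^2+2(1-\|x\|^2)-\tfrac{17}4$. Its minimizers over $G$ are

$$
u=\tfrac14\big(-1+\sqrt7,\,-1-\sqrt7\big),\qquad v=\tfrac14\big(-1-\sqrt7,\,-1+\sqrt7\big),
$$

and $h(v)=-h(u)=\sqrt7/4$. By Proposition 2.2, $\lambda^\star=1$ and $\bar p=-17/4<p^\star$.

## 4. Bound improvement by a linear cut

Suppose that $\bar p<p^\star$, and let $\lambda^\star,u,v$ be as in Proposition 3.2. We can say exactly which sets $X$ improve the bound.

**Proposition 4.1.** *Let $X\supseteq H$ be closed. Then $\bar p_X>\bar p$ if and only if $v\notin X$. In that case every maximizer of $p_X$ is smaller than $\lambda^\star$.*

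*Proof.* Since $u\in X$, we have $p_X(\lambda^\star)=\bar p<p^\star$ and $P_X(\lambda^\star)=X\cap\{u,v\}$. By Proposition 2.2, $\lambda^\star$ maximizes $p_X$ if and only if $v\in X$. Finally, (2.2) with $x=u$ gives $p_X(\lambda)\le\bar p$ for all $\lambda\ge\lambda^\star$. ∎

This yields the strict inequalities of [8, Proposition 4.2].

**Corollary 4.2.** *Let $\bar x$ be the point where the segment from the center of $H$ to $v$ meets $\partial H$, and let*

$$
X=\{x:\nabla h(\bar x)^\top(x-\bar x)\le0\}.
$$

*Then $\bar p<\bar p_X\le p^\star$, and every maximizer of $p_X$ is smaller than $\lambda^\star$.*

*Proof.* By convexity, the affine function $\ell(x)=\nabla h(\bar x)^\top(x-\bar x)$ satisfies $\ell\le h$. So $X\supseteq H$, and $\ell$ is negative at the center of $H$. Since $\ell(\bar x)=0$, it follows that $\ell(v)>0$. Proposition 4.1 applies. ∎

## 5. Equivalent forms of the criterion

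Let $S_\lambda=Q+\lambda A$ and $s_\lambda=q+\lambda a$, and let $\gamma_\lambda$ be the least eigenvalue of $S_\lambda$. For every unit vector $e$,

$$
R_e(x):=L_\lambda(x)-p(\lambda)+(e^\top S_\lambda e)(1-\|x\|^2)\ge0\qquad\text{for all }x\in G. \tag{5.1}
$$

Indeed, $R_e$ is affine on each chord of the ball parallel to $e$, and it is nonnegative at the endpoints. When $e$ is an eigenvector for $\gamma_\lambda$, this is the known device behind the convex reformulation of the trust region problem [10, 11].

### 5.1. The spectral form

In [8], the two-point case is identified with one subcase of the trust region problem, Subcase 2.3.1. This identification is classical and is recalled there without proof. We include a proof for completeness.

**Proposition 5.1.** *The set $P(\lambda)$ has exactly two points if and only if $\gamma_\lambda$ is negative and simple and the equation $2(S_\lambda-\gamma_\lambda I)y=-s_\lambda$ has a solution with $\|y\|<1$.*

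*Proof.* We drop the subscript $\lambda$. Suppose first that $\gamma<0$ and that such a solution exists. Take the solution $y$ of least norm, which is orthogonal to $N=\ker(S-\gamma I)$. Up to a constant,

$$
L(x)=(x-y)^\top(S-\gamma I)(x-y)+|\gamma|\,(1-\|x\|^2).
$$

Hence $P(\lambda)=\{y+z: z\in N,\ \|z\|^2=1-\|y\|^2\}$, which has two points exactly when $\dim N=1$.

It remains to derive these two hypotheses from $P(\lambda)=\{u,v\}$ with $u\ne v$. This set is not convex, so $\gamma<0$ and, by Lemma 3.1, $\|u\|=\|v\|=1$. Take $e=(u-v)/\|u-v\|$. Then $R_e$ vanishes at $u$ and $v$, and hence at $y=(u+v)/2$. By (5.1), $y$ is an interior minimizer of $R_e$ over $G$. Thus $S-(e^\top Se)I\succeq0$, which forces $e^\top Se=\gamma$, and $0=\nabla R_e(y)=2(S-\gamma I)y+s$. ∎

### 5.2. The semidefinite form

Write $\hat x=(1,x^\top)^\top$. Let $M_f,M_g,M_h,E$ be the symmetric matrices whose quadratic forms at $\hat x$ equal $f(x),g(x),h(x),1$, and let $\bullet$ be the trace inner product. The Shor relaxation and its dual are

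$$
\min\{M_f\bullet W:\ M_g\bullet W\le0,\ M_h\bullet W\le0,\ E\bullet W=1,\ W\succeq0\},
$$

$$
\max\{\tau:\ Z=M_f+\mu M_g+\lambda M_h-\tau E\succeq0,\ \mu,\lambda\ge0\}.
$$

Both are strictly feasible. For the first, take $W=\hat x\hat x^\top+\varepsilon(I-E)$ with $g(x)<0$, $h(x)<0$, and small $\varepsilon>0$. For the second, take $\lambda=1$, then $\mu$ large, then $-\tau$ large.

We use the standard duality theorem [15]: two strictly feasible dual semidefinite programs have the same value, both attain it, and every optimal pair is complementary. Here complementarity reads

$$
ZW=0,\qquad \mu\,M_g\bullet W=0,\qquad\lambda\,M_h\bullet W=0. \tag{5.2}
$$

**Proposition 5.2 ([1, Theorem 4.2]).** *Let $W$ and $(Z,\tau,\mu,\lambda)$ be any optimal pair. Then $\tau=\bar p$. Moreover, $\tau<p^\star$ if and only if $\mu\lambda>0$, $\operatorname{rank}Z=n-1$, $\operatorname{rank}W=2$, and $W=w_1w_1^\top+w_2w_2^\top$ with*

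$$
w_1^\top M_gw_1=w_2^\top M_gw_2=0,\qquad (w_1^\top M_hw_1)(w_2^\top M_hw_2)<0 .
$$

*Proof.* The identity $L_\lambda(x)-\tau=\hat x^\top Z\hat x+\mu(1-\|x\|^2)$ gives $\tau\le p(\lambda)$. Next, write $W=\hat y\hat y^\top+\operatorname{diag}(0,D)$, where $D\succeq0$ and $\operatorname{tr}D\le1-\|y\|^2$. For every $\nu\ge0$,

$$
\tau\ge(M_f+\nu M_h)\bullet W=L_\nu(y)+S_\nu\bullet D
\ge L_\nu(y)+\min\{\gamma_\nu,0\}(1-\|y\|^2)\ge p(\nu),
$$

where the last step uses (5.1) if $\gamma_\nu<0$. Thus $\tau=p(\lambda)=\bar p$, and the identity above yields

$$
P(\lambda)=\{x\in G:\ Z\hat x=0,\ \mu(1-\|x\|^2)=0\}. \tag{5.3}
$$

Suppose that $\tau<p^\star$. By Proposition 3.2, $\lambda>0$ and $P(\lambda)=\{u,v\}$ with $h(u)<0<h(v)$. This set is not convex, so $\mu>0$ by (5.3). The affine space $\{x:Z\hat x=0\}$ then meets the sphere in exactly two points, so it is a line. Hence $\ker Z=\operatorname{span}\{\hat u,\hat v\}$ and $\operatorname{rank}Z=n-1$. Since $ZW=0$,

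$$
W=\alpha\,\hat u\hat u^\top+\beta\,\hat v\hat v^\top+\delta\,(\hat u\hat v^\top+\hat v\hat u^\top)
$$

for some real $\alpha,\beta,\delta$. By (5.2), $0=M_g\bullet W=2\delta(u^\top v-1)$, so $\delta=0$. The equations $E\bullet W=1$ and $M_h\bullet W=0$ become $\alpha+\beta=1$ and $\alpha h(u)+\beta h(v)=0$. Therefore $\alpha,\beta>0$, and we take $w_1=\sqrt\alpha\,\hat u$ and $w_2=\sqrt\beta\,\hat v$.

Conversely, suppose that the listed conditions hold. Since $w_i\neq0$ and $w_i^\top M_gw_i=0$, the vectors $w_1,w_2$ are nonzero multiples of $\hat u,\hat v$ for some unit vectors $u,v$, and $h(u)h(v)<0$. They span $\ker Z$, by $ZW=0$ and the rank conditions. So (5.3) gives $P(\lambda)=\{u,v\}$, and Proposition 3.2 gives $\tau<p^\star$. ∎

## 6. Conclusions

The exactness criterion for the CDT problem rests on two elementary facts. A gap makes $h$ change sign without vanishing on the minimizers of the optimal Lagrangian. Any three minimizers of a quadratic over a ball lie in a connected set of minimizers. Together these leave room for exactly two minimizers, and a valid cut improves the bound exactly when it removes the infeasible one. The criterion, its equivalent forms, and the cut come from [1, 8]. What is new here is the proof, in which eigenvalues and semidefinite duality are needed only to restate the result.
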